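# A Short Proof of the Characterization of the Extended Shapley Value on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence index explains a hierarchical multi-criteria model by dividing a difference of scores among the nodes of the tree of criteria. Labreuche and Fossier stated that six axioms single out one such index, which extends the Shapley value. We give a short, self-contained proof of their theorem. Uniqueness follows from a minimal counterexample, in which one node is contracted and one game is split in two. No basis of games and no symmetry between aggregation nodes is needed. As in the original statement, the utility and aggregation functions are arbitrary real-valued functions. We then show that the theorem persists when the aggregation functions must be continuous, nondecreasing and idempotent, the utility functions remaining arbitrary.

## 1 Introduction

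In Multi-Criteria Decision Aiding (MCDA), the score of an alternative is often computed in stages, along a tree whose leaves are the criteria. When two alternatives receive different scores, the decision maker wants to know which parts of the tree account for the gap.

**Example 1** *A buyer rates suppliers on three yes/no criteria: 1. Acceptable price; 2. Fast delivery; 3. Local stock. Node 4 (Availability) aggregates criteria 2 and 3, and the root 5 aggregates nodes 1 and 4. The score of $z\in\{0,1\}^3$ is*
$$U(z)=\min\Big(z_1,\ \frac{2z_2+z_3}{3}\Big).$$
*The suppliers $x=(0,0,0)$ and $y=(1,1,1)$ score 0 and 1. How much of this gap is due to each node?* ■

Labreuche and Fossier [2018] answer such questions with the *extended Owen* index $I^{\mathrm{EOw}}$. Their main result (Theorem 1 there and here) is that it is the only index satisfying six axioms. Their paper omits the proof.

The classical method for results of this kind [Shapley, 1953; Owen, 1977; Winter, 1989] would establish uniqueness in four steps:

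- **S1:** turn games into hierarchical models, so that the axioms apply to them;
- **S2:** expand every game in the basis of unanimity games;
- **S3:** extend the null and symmetry axioms from leaves to aggregation nodes;
- **S4:** descend the tree to determine the index on each multiple of a basis game.

This paper makes two contributions:

- We prove the full theorem without **S2**, **S3** and **S4**. They are replaced by a two-case formula and one use of the consistency axiom, within a single minimality argument (Sect. 5).
- We show that the same argument works for continuous, nondecreasing and idempotent aggregation functions, with arbitrary utility functions, although these models are not closed under addition (Sect. 6). This extension is not needed for Theorem 1.

## 2 Model and Notations

The framework is that of [Labreuche and Fossier, 2018].

### 2.1 Hierarchical Models

A finite rooted tree $T$ has node set $M_T$, leaf set $N_T$ and root $s_T$. Nodes other than leaves are *aggregation nodes*. For a node $l$, we write $\mathrm{Ch}_T(l)$ for its children, $\mathrm{Desc}_T(l)$ for its descendants (including $l$), and $\mathrm{Leaf}_T(l)$ for the leaves among these descendants.

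Each leaf $i$ carries a set $X_i$ of attribute values, and an *alternative* is an element of $\prod_{i\in N_T}X_i$. A *model* $U$ on $T$ consists of a utility function $u_i:X_i\to\mathbb R$ at each leaf and an aggregation function $H_l:\mathbb R^{\mathrm{Ch}_T(l)}\to\mathbb R$ at each aggregation node. Given an alternative $z$, leaf $i$ outputs $u_i(z_i)$, node $l$ applies $H_l$ to the outputs of its children, and $U(z)$ is the output of the root. The general framework places no condition on $u_i$ or $H_l$.

### 2.2 Subtrees and Instances

The *restricted tree* $T_{[j]}$ is obtained by deleting all nodes strictly below $j$. An aggregation node $j$ that becomes a leaf receives the attribute set $X_j=\mathbb R$.

We fix a reference tree and consider all trees obtained from it by zero or more restrictions. An *instance* $(x,y,T,U)$ consists of such a tree $T$, two alternatives and a model on $T$. An *influence index* $I$ assigns to each instance a vector $I(x,y,T,U)\in\mathbb R^{M_T}$.

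The *restriction of an instance at $j$* is the following instance on $T_{[j]}$. If $j$ is a leaf, nothing changes. Otherwise $u_j$ is the identity, $x_j$ and $y_j$ are the former outputs of node $j$ at $x$ and $y$, and all data at the other remaining nodes are kept.

### 2.3 Games

A *game* is any function $g:2^{N_T}\to\mathbb R$; we do not require $g(\varnothing)=0$. A leaf $i$ is *null* in $g$ if $g(S\cup\{i\})=g(S)$ for all $S$. For leaves $k,l$, we write $k\sim l$ in $g$ if $g(S\cup\{k\})=g(S\cup\{l\})$ for all $S\subseteq N_T\setminus\{k,l\}$.

The *game of an instance* is
$$g(S)=U(y_S,x_{-S}),$$
where $(y_S,x_{-S})$ agrees with $y$ on $S$ and with $x$ elsewhere. Every leaf with $x_i=y_i$ is null in it. By construction, the restriction at $j$ has the game
$$g_{[j]}(S)=\begin{cases} g\big((S\setminus\{j\})\cup \mathrm{Leaf}_T(j)\big)&\text{if } j\in S,\\ g(S)&\text{otherwise.}\end{cases}\tag{1}$$

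## 3 Related Works

**Values on Hierarchies.** Owen [1977] extended the value of Shapley [1953] to players grouped by a partition, and Winter [1989] extended it to nested partitions. On leaves, $I^{\mathrm{EOw}}$ is Winter's value of the game $g-g(\varnothing)$, and it appears under that name in [Labreuche, 2022]. Winter's characterization assumes symmetry between groups at every level, whereas the axioms below assume it only between sibling leaves. Calvo *et al.* [1996] characterize the same value by balanced contributions, using a potential function.

We are not aware of a published proof for the six axioms of Labreuche and Fossier. Our point of comparison is therefore the adaptation **S1**–**S4** of the classical proof. Our verification that the axioms hold is the usual random-order argument (see [Weber, 1988]).

**Ideas Behind the Uniqueness Proof.** Showing that two solutions differ by the same amount for several players, and concluding by efficiency, is a technique of Myerson [1980]. We use additivity and equal treatment through the fairness principle of van den Brink [2001]: adding a game in which two players are symmetric changes their payoffs equally. Making a player null instead of deleting it is the theme of [Béal *et al.*, 2016]. Pintér [2015] proves Young's characterization of the Shapley value without a basis, by modifying games so that players become symmetric.

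What we add is the combination of the splitting in Lemma 1 with the contraction of one lowest aggregation node. None of the results above is used in our proofs.

## 4 Axiomatic Properties

We restate the axioms of [Labreuche and Fossier, 2018]. Each applies to every instance $(x,y,T,U)$, whose game is denoted by $g$. Arguments that stay fixed are omitted.

> **Restricted Values (RV):** For fixed $x,y,T$, models with the same game have the same index.

> **Null Attribute (NA):** If leaf $i$ is null in $g$, then $I_i=0$.

> **Restricted Equal Treatment (RET):** If leaves $k,l$ have the same parent and $k\sim l$ in $g$, then $I_k=I_l$.

> **Additivity (ADD):** If three models on $T$ satisfy $U''=U+U'$ as functions, then $I(U'')=I(U)+I(U')$.

> **Generalized Efficiency (GE):** $I_{s_T}=U(y)-U(x)$, and $I_l=\sum_{i\in\mathrm{Ch}_T(l)}I_i$ at every aggregation node $l$.

> **Consistency with Restricted Tree (CRT):** If $i\notin\mathrm{Desc}_T(j)$ and $j\notin\mathrm{Desc}_T(i)$, then restricting the instance at $j$ does not change $I_i$.

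One may read **RV** more strongly, letting $x$ and $y$ vary too. The index below depends only on $T$ and $g$, and uniqueness uses only the weak form, so both readings are covered.

## 5 Characterization of the Influence Index

An ordering of $N_T$ is *admissible* if $\mathrm{Leaf}_T(l)$ forms a consecutive block for every node $l$. Let $\Pi(T)$ be the set of these orderings; any depth-first traversal gives one. For $\pi\in\Pi(T)$ and $i\in M_T$, let $P_\pi(i)$ be the set of leaves placed before the block of $i$. Define
$$\delta_\pi(i)=g\big(P_\pi(i)\cup\mathrm{Leaf}_T(i)\big)-g\big(P_\pi(i)\big),\qquad I^{\mathrm{EOw}}_i=\frac1{|\Pi(T)|}\sum_{\pi\in\Pi(T)}\delta_\pi(i).$$
The block of an aggregation node $l$ is a concatenation of the blocks of its children. By telescoping,
$$\delta_\pi(l)=\sum_{i\in\mathrm{Ch}_T(l)}\delta_\pi(i).\tag{2}$$
Our definition thus agrees with the original one, which takes the average at leaves and sums over leaves at the other nodes.

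**Example 2 (Ex. 1 cont.)** *The admissible orderings are $(1,2,3)$, $(1,3,2)$, $(2,3,1)$ and $(3,2,1)$. Nodes $1,\dots,5$ receive the influences $\frac12,\frac13,\frac16,\frac12,1$.* ■

**Theorem 1 (stated in [Labreuche and Fossier, 2018])** *On the instances of Sect. 2, exactly one influence index satisfies* **RV**, **NA**, **RET**, **ADD**, **GE** *and* **CRT**, *namely $I^{\mathrm{EOw}}$.*

### 5.1 The Index Satisfies the Axioms

Each vector $\delta_\pi$ is a linear function of $g$. It vanishes at null leaves, equals $U(y)-U(x)$ at the root, and satisfies (2). Averaging gives **RV**, **ADD**, **NA** and **GE**.

For **RET**, let $k\sim l$ be sibling leaves. Exchanging them preserves both the tree and the game. It therefore induces a bijection $\pi\mapsto\pi'$ of $\Pi(T)$ with $\delta_{\pi'}(l)=\delta_\pi(k)$, and the two averages agree.

For **CRT**, contract the block of $j$ in $\pi\in\Pi(T)$ to the single symbol $j$. This gives an ordering $\sigma\in\Pi(T_{[j]})$. Every $\sigma$ arises equally often, namely once for each admissible ordering of the subtree rooted at $j$. The blocks of $i$ and $j$ are disjoint, so the block of $j$ lies wholly before or wholly after that of $i$. By (1), $\delta_\pi(i)$ computed in $g$ equals $\delta_\sigma(i)$ computed in $g_{[j]}$. Again the averages agree. ∎

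### 5.2 Uniqueness

The first lemma replaces the expansion in a basis.

**Lemma 1** *Let $k,l$ be distinct non-null leaves of a game $g$. Then $g=g_0+g_\sim$, where $k$ is null in $g_0$, $k\sim l$ in $g_\sim$, and every null leaf of $g$ is null in both games.*

*Proof.* Put
$$g_0(S)=\begin{cases}g(S\setminus\{k\})&\text{if } l\in S,\\ g(S\cup\{k\})&\text{if } l\notin S,\end{cases}\qquad g_\sim=g-g_0.$$
Adding $k$ or a null leaf of $g$ to $S$ does not change $g_0(S)$. If $S$ contains exactly one of $k,l$, then $g_0(S)=g(S)$, so $g_\sim(S)=0$. Hence $k\sim l$ in $g_\sim$. ∎

The second lemma is step **S1**. For fixed $x,y,T$ and any game $f$, define
$$U_f(z)=f(\{i\in N_T: z_i\ne x_i\}).$$
Clearly $U_{f+f'}=U_f+U_{f'}$.

**Lemma 2** *Suppose that $T$ is not a single node. Then $U_f$ is computed by a model on $T$. If every leaf with $x_i=y_i$ is null in $f$, the game of $(x,y,T,U_f)$ is $f$.*

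*Proof.* Number the leaves $1,\dots,n$. Let $u_i(z_i)$ be $2^i$ if $z_i\neq x_i$ and $0$ otherwise. Let every aggregation node below the root add its inputs. The sum of the inputs of the root then encodes $\{i:z_i\ne x_i\}$ in binary, so the root can return the value of $f$ on this set. Finally, $U_f(y_S,x_{-S})=f(\{i\in S:y_i\ne x_i\})$, which is $f(S)$ under the stated condition. ∎

*Proof of uniqueness.* Let $I$ satisfy the axioms and put $D=I-I^{\mathrm{EOw}}$. Then $D$ satisfies **RV**, **NA**, **RET**, **ADD** and **CRT**, while **GE** gives
$$D_j=\sum_{i\in\mathrm{Leaf}_T(j)}D_i\quad(j\in M_T),\qquad\sum_{i\in N_T}D_i=0.\tag{3}$$

Suppose that $D\ne0$ on some instance $(x,y,T,U)$, with game $g$. Choose it with as few nodes as possible and, subject to this, as few non-null leaves as possible. By (3), $T$ is not a single node. It therefore has an aggregation node $p$ whose children are all leaves.

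**(a)** *If leaf $i$ is not a child of $p$, then $D_i=0$.* By **CRT**, $D_i$ is unchanged by restriction at $p$, and $T_{[p]}$ has fewer nodes.

**(b)** *If leaf $i$ is null, then $D_i=0$.* This is **NA**.

**(c)** *If $k,l$ are distinct non-null children of $p$, then $D_k=D_l$.* Split $g$ by Lemma 1. Leaves with $x_i=y_i$ are null in $g$, hence in $g_0$ and $g_\sim$, so Lemma 2 applies to all three games. By **RV** and **ADD**,
$$D(U)=D(U_g)=D(U_{g_0})+D(U_{g_\sim}).$$
The first summand is zero, because $g_0$ has fewer non-null leaves than $g$. The second has equal components at $k$ and $l$, by **RET**.

By (a)–(c), all nonzero values of $D$ at leaves are equal. By (3) they sum to zero, so there are none. By (3) again, $D$ vanishes at every node, a contradiction. This completes the proof of Theorem 1. ∎

**Example 3 (Ex. 1 cont.)** *Take $p=4$, $k=2$ and $l=3$. The three games of Lemma 1 vanish on sets not containing criterion 1. Their other values are as follows.*

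| $S$ | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $g$ | $0$ | $2/3$ | $1/3$ | $1$ |
| $g_0$ | $2/3$ | $2/3$ | $1/3$ | $1/3$ |
| $g_\sim$ | $-2/3$ | $0$ | $0$ | $2/3$ |

*Criterion 2 is null in $g_0$, and $2\sim3$ in $g_\sim$.* ■

The proof uses less than the theorem assumes. Axiom **CRT** is needed only when $i$ is a leaf and all children of $j$ are leaves. Axiom **RET** is needed only under a parent whose children are all leaves.

## 6 Monotone Aggregation Functions

In applications, aggregation functions usually obey further conditions. Call $H:\mathbb R^m\to\mathbb R$ *regular* if it is continuous, nondecreasing in each argument, and idempotent, that is, $H(t,\dots,t)=t$. Requiring regularity leaves fewer cases in which **ADD** applies.

**Example 4 (Ex. 1 cont.)** *Both $\min(z_1,z_2)$ and $z_3/2$ are computed by models whose aggregation functions are minima or projections. Their sum ranks $(z_2,z_3)=(1,0)$ strictly below $(0,1)$ when $z_1=0$, and strictly above when $z_1=1$. No model on this tree with nondecreasing $H_5$ does so.* ■

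The characterization nevertheless survives.

**Theorem 2** *Let $\mathcal H$ be a class of aggregation functions containing all regular ones. Restrict the instances, and all models in the axioms, to aggregation functions in $\mathcal H$, with arbitrary real-valued utility functions. Then $I^{\mathrm{EOw}}$ is the only index on this domain satisfying the six axioms.*

We use the familiar device of adding a large multiple of a fixed game to obtain monotonicity. A vector $\alpha$ of nonnegative weights on the leaves is identified with the game $\alpha(S)=\sum_{i\in S}\alpha_i$.

**Lemma 3** *Suppose that $T$ has at least two leaves and that $f(S)$ depends only on $\alpha(S)$. For all sufficiently large $K$, the function $U_{f+K\alpha}$ is computed by a model with regular aggregation functions.*

*Proof.* The game $\alpha$ takes finitely many values. For large $K$, we therefore have $f+K\alpha=h\circ\alpha$ with $h$ increasing on these values. Extend $h$ to a continuous nondecreasing function on $\mathbb R$.

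Let $r$ be the highest node with at least two children. Use the identity at nodes above $r$ and the arithmetic mean at aggregation nodes below $r$. Each child $j$ of $r$ then outputs $\sum_{i\in\mathrm{Leaf}_T(j)}c_iu_i(z_i)$, with positive coefficients $c_i$ summing to one.

Put $B=\alpha(N_T)+\max_S|h(\alpha(S))|$. Set $b_j=B$ for one child of $r$, $b_j=-B$ for another, and $b_j=0$ for the rest. For $i\in\mathrm{Leaf}_T(j)$, let $u_i(z_i)$ be $b_j+\alpha_i/c_i$ if $z_i\ne x_i$ and $b_j$ otherwise.

With $S=\{i:z_i\ne x_i\}$, child $j$ outputs $a_j=b_j+\alpha(S\cap\mathrm{Leaf}_T(j))$. Hence $\sum_ja_j=\alpha(S)$ and $\min_ja_j\le h(\alpha(S))\le\max_ja_j$. The regular function
$$H_r(a)=\operatorname{median}\Big(\min_ja_j,\ h\Big(\sum_ja_j\Big),\ \max_ja_j\Big)$$
thus returns $h(\alpha(S))$, as required. ∎

*Proof of Theorem 2.* The domain is closed under restriction at a node. Sect. 5.1 therefore still applies, and in Sect. 5.2 only step (c) needs to be changed.

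First, $U_g$ is computed by an allowed model. Indeed, keep the aggregation functions of $U$, and replace each $u_i$ by the function equal to $u_i(x_i)$ at $x_i$ and to $u_i(y_i)$ elsewhere.

Next, number the leaves $1,\dots,n$ and split $g=g_0+g_\sim$ as before. Put $\alpha_i=4^i$ at the non-null leaves $i\ne k$ of $g$, and $\alpha_i=0$ elsewhere. Let $\beta$ agree with $\alpha$, except that $\beta_k=4^l$. Then:

- $\alpha(S)$ determines which non-null leaves other than $k$ lie in $S$, and hence determines $g_0(S)$;
- $\beta(S)$, read in base 4, determines the non-null leaves in $S$ up to exchanging $k$ and $l$, and hence determines $g_\sim(S)$;
- $(\alpha+\beta)(S)$ determines $g(S)$, because the weights of the non-null leaves are distinct powers of 2.

By Lemma 3, for large $K$ the function $U_f$ is computed by an allowed model whenever $f$ is one of
$$K\alpha,\quad K\beta,\quad K(\alpha+\beta),\quad g_0+K\alpha,\quad g_\sim+K\beta,\quad g+K(\alpha+\beta).$$
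Null leaves of $g$ are null in each such $f$, so $U_f$ has game $f$ by Lemma 2. Write $D[f]$ for $D(U_f)$. Three applications of **ADD** give
$$D[g]+D[K\alpha]+D[K\beta]=D[g+K(\alpha+\beta)]=D[g_0+K\alpha]+D[g_\sim+K\beta].$$
The games $K\alpha$ and $g_0+K\alpha$ have fewer non-null leaves than $g$, so their terms vanish. In $K\beta$ and $g_\sim+K\beta$ we have $k\sim l$, so their terms have equal components at $k$ and $l$ by **RET**. The same is then true of $D[g]$, which equals $D(U)$ by **RV**. This proves (c). ∎

## 7 Conclusion and Perspectives

The characterization of the extended Owen index can be settled at a single lowest aggregation node. In a minimal counterexample, consistency confines the discrepancy between two indices to the children of that node. Splitting the game makes the discrepancy constant on the non-null children, and efficiency makes it zero.

Theorem 2 uses arbitrary real-valued utility functions and a rich class of aggregation functions. It does not decide whether the six axioms suffice within a narrow parametric family, such as hierarchies of 2-additive Choquet integrals.
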